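\documentclass[fleqn,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,times}
\usepackage{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mbox{\normalfont pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][]{\par\addvspace{.2cm}\noindent{\bf Proof #1} }{\hfill$\Box$\par\vspace{.3cm}}

\title{A short proof of the support theorem for cumulative shrinkage factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian factor model can learn a covariance matrix only if the prior puts mass near it. Legramanti, Durante and Dunson showed that their truncated cumulative shrinkage process induces a well-defined prior with this property, assuming that the column variances have finite mean. We give a proof of a few lines which needs no moments and no bounds on the probabilities of small balls. Once the loadings are standardized, a single draw of the column variances is enough to reach every target matrix. The argument removes the moment assumption, covers a spike at zero and singular targets, and leads to an exact description of the support. We also rederive the truncation bound for the process, so that both theorems of the original article are proved from the definitions.\\

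\noindent\textit{Some key words:} Factor analysis; Increasing shrinkage; Non-centred parametrization; Prior support; Stick-breaking
\end{abstract}

\section{Introduction}
\label{sec_intro}

Factor models are often fitted with more columns than the data require, leaving the prior to suppress the surplus. It is then necessary to check that the prior generates proper covariance matrices, and that the shrinkage does not exclude the true one. \citet{bhattacharya2011} established both properties for the multiplicative gamma process. Later priors with infinitely many columns come with results of the first kind \citep{srivastava2017,schiavon2022} or of both kinds \citep{liu2026}. For the cumulative shrinkage process, recalled in Definition~\ref{def_cusp}, the two properties form Theorem~2 of \citet{legramanti2020}, on which posterior consistency for their model rests.

\begin{definition}\label{def_cusp}
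Fix $\alpha>0$, a spike location $\theta_\infty\in\Re$ and a slab distribution $P_0$ on $\Re$. Draw $v_1,v_2,\ldots$ independently from $\mbox{\normalfont Beta}(1,\alpha)$ and then, given these variables, draw independently
\begin{equation}\label{eq_cusp}
\theta_h\sim(1-\pi_h)P_0+\pi_h\delta_{\theta_\infty},\qquad
\pi_h=\sum\nolimits_{l=1}^h\omega_l,\qquad
\omega_l=v_l\prod\nolimits_{m=1}^{l-1}(1-v_m).
\end{equation}
The sequence $\theta=(\theta_1,\theta_2,\ldots)$ is a cumulative shrinkage process. Its version truncated at $H$ is the vector $(\theta_1,\ldots,\theta_H)$ obtained when $v_H$ is replaced by $1$.
\end{definition}

The sum defining $\pi_h$ telescopes, so that, with $\pi_0=0$,
\begin{equation}\label{eq_prod}
1-\pi_h=\prod\nolimits_{l=1}^h(1-v_l).
\end{equation}
This known identity links \eqref{eq_cusp} to the Indian buffet process \citep{teh2007,kowal2023,fruhwirth2023}.

Our main purpose is to simplify the proof of the support theorem. The only earlier proof we know is the original one, which adapts the estimates that \citet{bhattacharya2011} devised for infinitely many columns. In \S~\ref{sec_factor} we show that the truncated model needs none of these estimates, and that the theorem becomes stronger without them. For completeness, \S~\ref{sec_trunc} treats the other theorem of \citet{legramanti2020}. The two theorems keep their original numbers, and all proofs are in the Appendix.

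\section{Truncation of the cumulative shrinkage process}
\label{sec_trunc}

The first result controls what is lost by discarding the tail of the infinite sequence.

\begin{theorem}\label{thm_trunc}
Let $\theta$ follow \eqref{eq_cusp}, and write $\theta^{(H)}=(\theta_1,\ldots,\theta_H,0,0,\ldots)$. Take $\varepsilon\geq|\theta_\infty|$ and put $q=P_0\{t:|t|>\varepsilon\}$. For every $H$, the sup-norm distance $d_\infty(\theta,\theta^{(H)})=\sup_{h>H}|\theta_h|$ satisfies
\[
\pr\{d_\infty(\theta,\theta^{(H)})>\varepsilon\}\leq q\,\alpha\,\{\alpha/(1+\alpha)\}^H .
\]
\end{theorem}

The original proof is a short union bound, and we retain that step. Our only economy here is to notice that the probability of the slab at index $h$ equals $\alpha E(\omega_h)$. The sum over $h>H$ is then controlled by the length of stick left after $H$ breaks, and no series has to be evaluated. Theorem~\ref{thm_trunc} is not used below.

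\section{Prior support in Gaussian factor models}
\label{sec_factor}

\subsection{Model formulation and main result}
\label{subsec_main}

Consider data from $N_p(0,\Omega)$, where $\Omega=\Lambda\Lambda^\T+\Sigma$, $\Lambda\in\Re^{p\times H}$ and $\Sigma=\mbox{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. In the model of \citet{legramanti2020}, the vector $\theta=(\theta_1,\ldots,\theta_H)$ follows the truncated process with slab $\mbox{InvGa}(a_\theta,b_\theta)$ and spike location $\theta_\infty\geq0$. Given $\theta$, the loadings $\lambda_{jh}$ are independent $N(0,\theta_h)$ variables. The $\sigma_j^2$ are $\mbox{InvGa}(a_\sigma,b_\sigma)$ variables, independent of each other and of $(\theta,\Lambda)$. We write $\Pi$ for the resulting law of $\Omega$ on the symmetric $p\times p$ matrices, and $B_\varepsilon^\infty(\Omega_0)$ for the open sup-norm ball with centre $\Omega_0$ and radius $\varepsilon$.

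\begin{theorem}\label{thm_support}
For all $\alpha,a_\theta,b_\theta,a_\sigma,b_\sigma>0$ and $\theta_\infty\geq0$, the following statements hold.
\begin{itemize}
\item[(i)] With $\Pi$-probability one, $\Omega$ is a positive semi-definite matrix with finite entries.
\item[(ii)] Suppose that $\Omega_0=\Lambda_0\Lambda_0^\T+\Sigma_0$, where $\Lambda_0\in\Re^{p\times H_0}$, $H_0<H$, and $\Sigma_0$ is diagonal with non-negative entries. Then $\Pi\{B_\varepsilon^\infty(\Omega_0)\}>0$ for every $\varepsilon>0$.
\end{itemize}
\end{theorem}

This is the original theorem without its hypothesis $E(\theta_h)<\infty$. In particular, it covers the value $a_\theta=1$, which appears in the sensitivity analysis of \citet{legramanti2020} and gives the slab an infinite mean.

The proof uses the familiar non-centred form of a Gaussian hierarchy \citep[e.g.,][]{papaspiliopoulos2007}. Generate the $h$th column of $\Lambda$ as $\theta_h^{1/2}x_h$, where $x_1,\ldots,x_H$ are $N_p(0,I_p)$ vectors, independent of each other and of $(\theta,\Sigma)$. Then
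\begin{equation}\label{eq_map}
\Omega=f_\theta(u)=\sum\nolimits_{h=1}^H\theta_hx_hx_h^\T+\Sigma,\qquad
u=(x_1,\ldots,x_H,\sigma_1^2,\ldots,\sigma_p^2).
\end{equation}
The vector $u$ is independent of $\theta$. Its density is a product of Gaussian and inverse-gamma densities, and so is positive almost everywhere on $\mathbb{U}=\Re^{pH}\times[0,\infty)^p$.

A positive $\theta_h$ can be absorbed into $x_h$, so the range of $f_\theta$ depends only on which variances are non-zero. Shrinkage thus changes how likely a region is, but not whether it can be reached. We show that an open set of prior probability zero must miss the whole range of $f_\theta$ for one suitable $\theta$, and this range contains $\Omega_0$.

\subsection{Comparison with the original argument}
\label{subsec_compare}

\citet{legramanti2020} obtain (i) by bounding the entries of $\Lambda\Lambda^\T$ with the Cauchy--Schwarz inequality and computing the expected squared norms of the rows of $\Lambda$. This is where their moment hypothesis enters. In our proof, (i) is read directly from \eqref{eq_map}.

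For (ii), they pad $\Lambda_0$ with zero columns and reduce the claim to separate support statements for $\Sigma$ and $\Lambda$. They then inscribe a box in a Frobenius ball, and express the probability of the box as the expectation of a product of $pH$ conditional Gaussian probabilities. We keep their padding. We also keep the continuity of $(\Lambda,\Sigma)\mapsto\Lambda\Lambda^\T+\Sigma$, which underlies their reduction and that of \citet{bhattacharya2011}. The remaining steps are replaced by one application of Fubini's theorem and the standard fact that a set of full measure is dense. The same lines cover $\theta_\infty=0$, where factors in the original product can vanish, and targets with zero residual variances.

The only property of the shrinkage process used in (ii) is that $\theta_1,\ldots,\theta_{H-1}$ are all positive with positive probability. The proof therefore applies unchanged to any prior on $[0,\infty)^H$ with this property. Like the original theorem, it concerns finite $H$; with infinitely many columns, convergence of the series in \eqref{eq_map} is a separate question.

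\subsection{Exact support and posterior consistency}
\label{subsec_exact}

Theorem~\ref{thm_support} has a converse. Let $\mathbb{F}_K$ be the set of matrices $LL^\T+D$ with $L\in\Re^{p\times K}$ and $D$ diagonal and non-negative.

\begin{proposition}\label{prop_exact}
The support of $\Pi$ is $\mathbb{F}_{H-1}$ if $\theta_\infty=0$, and $\mathbb{F}_H$ if $\theta_\infty>0$.
\end{proposition}

Hence the existence of a decomposition with $H_0<H$ is necessary as well as sufficient when the spike is at zero, while a positive spike admits one further factor.

Posterior consistency follows as in \citet{bhattacharya2011}. Let $\Omega_0$ be positive definite and in the support of $\Pi$. The Kullback--Leibler divergence between $N_p(0,\Omega_0)$ and $N_p(0,\Omega)$ is
\[
\{\mbox{tr}(\Omega^{-1}\Omega_0)-p+\log\det\Omega-\log\det\Omega_0\}/2,
\]
which is continuous near $\Omega_0$ and vanishes there. Every Kullback--Leibler neighbourhood of the true distribution therefore has positive prior mass. By the theorem of \citet{schwartz1965}, under this condition and independent sampling from the true distribution, the posterior probability of each of its weak neighbourhoods tends to one almost surely.

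\appendix
\section*{Appendix}

\begin{proof}[of Theorem~\ref{thm_trunc}.]
By \eqref{eq_prod}, $1-\pi_h=(1-\pi_{h-1})(1-v_h)$ and $\omega_h=(1-\pi_{h-1})v_h$. Since $v_h$ is independent of $\pi_{h-1}$ and $E(1-v_h)=\alpha/(1+\alpha)=\alpha E(v_h)$, we have $E(1-\pi_h)=\alpha E(\omega_h)$. Only the slab can produce $|\theta_h|>\varepsilon$, and $\sum_{h>H}\omega_h\leq1-\pi_H$. Hence
\[
\pr\Big(\sup_{h>H}|\theta_h|>\varepsilon\Big)\leq q\sum_{h>H}E(1-\pi_h)=q\alpha E\Big(\sum_{h>H}\omega_h\Big)\leq q\alpha E(1-\pi_H),
\]
and $E(1-\pi_H)=\{\alpha/(1+\alpha)\}^H$ by \eqref{eq_prod} and independence.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_support}.]
The matrix \eqref{eq_map} is a finite sum of real positive semi-definite matrices, which proves (i).

For (ii), let $B$ be an open set with $\Pi(B)=0$; we show that $\Omega_0\notin B$. Since $u$ is independent of $\theta$ and has an almost everywhere positive density, Fubini's theorem shows that almost every draw of $\theta$ satisfies
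\begin{equation}\label{eq_null}
f_\theta(u)\notin B\quad\mbox{for Lebesgue-almost every }u\in\mathbb{U}.
\end{equation}
By \eqref{eq_prod}, $\pi_h<1$ almost surely for $h<H$, so with positive probability $\theta_1,\ldots,\theta_{H-1}$ all come from the slab. We can therefore fix one $\theta$ which satisfies \eqref{eq_null} and has $\theta_1,\ldots,\theta_{H-1}>0$. The set $\{u\in\mathbb{U}:f_\theta(u)\notin B\}$ is closed, because $f_\theta$ is continuous, and dense in $\mathbb{U}$, by \eqref{eq_null}. It is thus all of $\mathbb{U}$. Now let $\lambda_{0h}$ be the $h$th column of $\Lambda_0$, and take $x_h=\theta_h^{-1/2}\lambda_{0h}$ for $h\leq H_0$, $x_h=0$ for $h>H_0$, and $\Sigma=\Sigma_0$. At this point $u$ we get $\Omega_0=f_\theta(u)\notin B$.
\end{proof}

\begin{proof}[of Proposition~\ref{prop_exact}.]
Put $K=H-1$ if $\theta_\infty=0$, and $K=H$ otherwise. In the first case, the support contains $\mathbb{F}_K$ by Theorem~\ref{thm_support}. In the second, $\theta_H=\theta_\infty>0$ almost surely, so the preceding proof also applies with $H_0=H$ and gives the same inclusion.

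Conversely, $\Pi(\mathbb{F}_K)=1$, since the last column of $\Lambda$ vanishes when $\theta_\infty=0$. It remains to check that $\mathbb{F}_K$ is closed. If $L_nL_n^\T+D_n\to\Omega$, then the traces $\mbox{tr}(L_nL_n^\T)+\mbox{tr}(D_n)$ are bounded. Both terms are non-negative, so the entries of $L_n$ and $D_n$ are bounded. A subsequence of $(L_n,D_n)$ converges to some $(L,D)$, and $\Omega=LL^\T+D\in\mathbb{F}_K$.
\end{proof}

\end{document}
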